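\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\rank}{rank}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Bcol}{B_{\mathrm{col}}}

\begin{document}

\title{Optimal budgets for exact Hadamard decompositions of sparse and dense matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Hadamard decomposition writes a matrix as an element-wise product of low-rank matrices, and its budget is the sum of their ranks. Wertz, Vandaele and Gillis determined the budget needed for the $n$-by-$n$ identity, which is about $3\log_3 n$. We pass from the identity to all real matrices with at most $d$ nonzeros in each row and column. The worst-case budget is $(\frac12+o(1))\,d\ln n/\ln d$ as $d\to\infty$, uniformly in $n\ge d$, and our error term has the optimal order. The constant $\frac12$ becomes $1$ when only the columns are sparse and $n\ge d\ln d$. We also show that every real $n$-by-$n$ matrix is the Hadamard product of $\lceil n/(2r-2)\rceil+2$ matrices of rank at most $r$. This is about half the previous bound, and is optimal up to the additive constant~$2$.
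\end{abstract}

\section{Introduction}

A factorization $X=WH$ of a matrix $X\in\R^{m\times n}$ with inner dimension $r$ stores $r(m+n)$ numbers. It exists exactly when $r\ge\rank(X)$, and can then be read off the singular value decomposition (SVD). This model is poorly suited to sparse data, since even a diagonal matrix can have full rank.

\paragraph*{The Hadamard Decomposition}
Let $\circ$ denote the element-wise product. An exact Hadamard decomposition of $X$ is an identity
\begin{equation}\label{eq:hd}
X=(W_1H_1)\circ\dots\circ(W_pH_p),
\end{equation}
with $W_i\in\R^{m\times r_i}$, $H_i\in\R^{r_i\times n}$ and $r_i\ge1$. Following~\cite{WVG}, we call $R=\sum_i r_i$ its budget, so that \eqref{eq:hd} stores $R(m+n)$ numbers. We write $B(X)$ for the smallest possible budget, over all $p$ and all $r_i$.

Algorithms for this model were developed in \cite{CGM,WVG,GSSV}, and the experiments in \cite{WVG} show the largest gains over the SVD on sparse matrices. Wertz, Vandaele and Gillis \cite[Theorem~1]{WVG} proved that a budget $R\ge2$ suffices for the identity $I_n$ whenever
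\begin{equation}\label{eq:N}
n\le N(R)=\begin{cases}
3^k & \text{if } R=3k,\\
4\cdot3^{k-1} & \text{if } R=3k+1,\\
2\cdot3^k & \text{if } R=3k+2.
\end{cases}
\end{equation}
Here $N(R)$ is the largest product of positive integers with sum $R$. It cannot be increased, because \eqref{eq:hd} has rank at most $\prod_i r_i$. However, their theorem covers a single matrix of each size, and the later paper \cite{GSSV} leaves the existence of exact decompositions to future work. The bounds for arbitrary matrices in \cite{FOW,AMO,ABO} do not benefit from sparsity, and exceed the parameter count by a factor of about two.

\paragraph*{Contribution and outline}
We (i)~determine the worst-case budget of sparse matrices asymptotically, including the leading constant, (ii)~show that the exact threshold \eqref{eq:N} holds for all bidiagonal matrices, and (iii)~determine, within an additive constant $2$, how many rank-$r$ factors are needed to decompose every square matrix.

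Section~\ref{sec:sparse} treats sparse matrices and describes the construction. Section~\ref{sec:dense} treats dense matrices. Section~\ref{sec:comp} compares the results with earlier bounds and with the SVD, and Section~\ref{sec:concl} states what remains open. The proofs are in the appendix.

\section{Hadamard Decomposition of Sparse Matrices}\label{sec:sparse}

Let $B(n,d)$ be the maximum of $B(X)$ over the real $n$-by-$n$ matrices with at most $d$ nonzeros in each row and each column. Define $\Bcol(n,d)$ in the same way, with the constraint on the columns only. For $3\le d\le n$, we put
\[
\Lambda=\frac{d\ln n}{\ln d},\qquad \eps=\frac{\ln\ln d}{\ln d}.
\]
All constants hidden in $\mathcal O(\cdot)$ are absolute, and $[q]=\{1,\dots,q\}$.

\subsection{The optimal budget}

Our main result is the following.

\begin{theorem}\label{th:main}
For all $3\le d\le n$,
\[
B(n,d)=\left(\frac12+\mathcal O\Big(\frac{\ln\ln d}{\ln d}\Big)\right)\frac{d\ln n}{\ln d}.
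\]
For all $1\le d\le n$, we have
\[
B(n,d)\ge\frac{d\ln(n/6)}{2\ln(3d)}.
\]
The order of the error term is optimal: if $d$ is sufficiently large and $\ln n\ge(\ln d)^2$, then $B(n,d)\ge(\frac12+\frac\eps4)\Lambda$.
\end{theorem}

Without the constraint on the rows, the budget doubles.

\begin{theorem}\label{th:col}
For all $d\ge3$ and $n\ge d\ln d$,
\[
\Bcol(n,d)=\left(1+\mathcal O\Big(\frac{\ln\ln d}{\ln d}\Big)\right)\frac{d\ln n}{\ln d}.
\]
\end{theorem}

Both theorems are proved in Appendix~\ref{app:lower}. The lower bounds allow any number of factors, of any ranks. They start from the linear independence argument of R\'onyai, Babai and Ganapathy~\cite{RBG} for counting zero patterns. We extend it so that it accounts simultaneously for the positions and the values of the nonzeros.

\subsection{Constructing the factors}

We view a set $G$ of positions in a matrix as a bipartite graph whose vertices are the rows and the columns, and call it a \emph{pattern}. The upper bounds come from a factorization $X=M\circ Y$. The \emph{mask} $M$ has a support slightly larger than that of $X$, and $Y$ corrects the values on this support.

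\subsubsection{Anchors}
Both parts use the same building block. Fix $s\ge1$. Declare each vertex $v$ to be either an \emph{anchor}, with a label $t_v>0$, or a non-anchor, with a set $T_v$ of at most $s$ positive numbers. Define $x_v\in\R^{s+1}$ to be $(1,t_v,\dots,t_v^s)$ if $v$ is an anchor. Otherwise, let $x_v$ list the coefficients of $1,z,\dots,z^s$ in
\[
f_v(z)=\prod_{t\in T_v}(1-z/t).
\]
The matrix whose entry in row $a$ and column $b$ is
\begin{equation}\label{eq:block}
A(a,b)=\langle x_a,x_b\rangle
\end{equation}
has rank at most $s+1$. Its zeros are the pairs formed by a non-anchor $u$ and an anchor with label in $T_u$ (Lemma~\ref{lem:zeros}). We use few anchors, on both sides. Almost all rows and almost all columns can then choose zeros within the same factor, which is the source of the constant $\frac12$.

\subsubsection{The mask}
For large $d$, let
\begin{equation}\label{eq:param}
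\begin{aligned}
s&=\lceil\ln d\rceil, & q&=\lfloor d/s^2\rfloor,\\
\alpha&=d^{-1}\ln(d/s^6),\qquad & L&=\lceil d/s\rceil.
\end{aligned}
\end{equation}
The mask is a product of independent outputs of Alg.~\ref{alg:mask}, applied to the support of $X$. Each label is used with probability about $(\ln d)/d$, and yet most vertices miss many labels in their neighborhood. This coupon-collector effect is familiar from the coloring of triangle-free graphs; see, e.g.,~\cite{Molloy}.

\begin{algorithm}[h]
\caption{One random factor of the mask}\label{alg:mask}
\KwIn{a pattern $G$ and the parameters \eqref{eq:param}}
\ForEach{vertex $v$, independently}{
 draw $t_v\in\{0\}\cup[q]$, each value in $[q]$ having probability $\alpha$\;
 make $v$ an anchor if and only if $t_v\ne0$\;
}
\ForEach{vertex $u$, independently}{
 $F_u\gets[q]\setminus\{t_v: uv\in G\}$\;
 \eIf{$|F_u|\ge s^3$}{$T_u\gets$ a uniformly random $s$-subset of $F_u$\;}{$T_u\gets\emptyset$\;}
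}
\Return the matrix \eqref{eq:block}, ignoring $T_u$ for anchors $u$\;
\end{algorithm}

\subsubsection{The values}
Call a pattern \emph{$s$-anchored} if anchors can be chosen so that every edge joins an anchor to a non-anchor, and every non-anchor has degree at most $s$. We split the support of $M$ into anchored patterns, and take one factor vanishing on each. Perturbing these factors produces all sufficiently small values on the support of $M$, and rescaling then produces all values (Lemma~\ref{lem:interp}).

The $1$-anchored patterns are the star forests. Our splitting (Lemma~\ref{lem:split}) is modeled on the theorem of Algor and Alon~\cite{AA} that a $\Delta$-regular graph is a union of $(\frac12+o(1))\Delta$ star forests.

\subsection{Bidiagonal matrices}

For a structured support, the budget of the identity may already be enough. The next statement contains \cite[Theorem~1]{WVG}. It parallels the fact that paths, like matchings, have logarithmic product dimension~\cite{LNP}.

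\begin{proposition}\label{prop:bidiag}
Let $R\ge2$ and $n\le N(R)$. Every $n$-by-$n$ bidiagonal matrix $X$ satisfies $B(X)\le R$.
\end{proposition}

The proof is given in Appendix~\ref{app:bidiag}.

\section{Dense matrices}\label{sec:dense}

When $d=n$, no mask is needed and the splitting is explicit. This gives sharper estimates.

\begin{theorem}\label{th:dense}
Let $n,r\ge2$. Every real $n$-by-$n$ matrix is the Hadamard product of
\[
\Big\lceil\frac{n}{2r-2}\Big\rceil+2
\]
real matrices of rank at most $r$, and almost every such matrix requires at least $\lceil n/(2r-2)\rceil$ of them. Moreover,
\[
\frac n2+\frac{\sqrt{2n-1}}2\le B(n,n)\le\frac n2+\sqrt{6n}+6.
\]
\end{theorem}

The proof is given in Appendix~\ref{app:dense}. The upper bounds are the new part. The lower bounds follow from the dimension count of \cite{FOW}, which we include for completeness.

\section{Comparisons}\label{sec:comp}

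\subsection{Comparison with previous bounds}

\subsubsection{Sparse matrices}
Apart from \cite{WVG}, the closest published result that we know is due to Eaton and R\"odl~\cite{ER}. It states that an $n$-vertex graph of maximum degree $d$ has $\mathcal O(d\ln n)$ proper colorings such that every non-adjacent pair is monochromatic in one of them. A coloring $c$ of the support of $X$ gives the matrix with entries $c(a)-c(b)$, of rank at most two. With one more factor for the values, this yields $B(n,d)=\mathcal O(d\ln n)$. Theorem~\ref{th:main} gains a factor $\ln d$ and identifies the constant. The lower bound in \cite{ER} concerns colorings, and does not apply to factors of higher rank.

\subsubsection{Dense matrices}
Bounds on the maximum number of rank-$r$ factors are asked for in \cite[Question~B]{AMO}. Friedenberg, Oneto and Williams~\cite{FOW} obtain $\lceil n/(r-1)\rceil$ by letting each factor handle $r-1$ rows. Over $\mathbb C$, twice the generic number of factors suffices for matrices without zeros \cite[Proposition~3.11]{AMO}, and one further factor per zero entry suffices in general \cite[Proposition~3.6]{ABO}. None of these bounds goes below about $n/(r-1)$. Theorem~\ref{th:dense} halves this number, with real factors and with no assumption on the matrix.

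\subsection{Comparison with the SVD}

The SVD needs budget $n$ to reconstruct any nonsingular $n$-by-$n$ matrix. By Theorem~\ref{th:dense}, a Hadamard decomposition never needs much more than half of this. For $d=\lceil n^\gamma\rceil$ with $0<\gamma\le1$ fixed, Theorem~\ref{th:main} gives the worst-case budget $(1+o(1))\,n^\gamma/(2\gamma)$, that is, about $1/\gamma$ parameters per allowed nonzero.

\section{Conclusion}\label{sec:concl}

We extended the decomposition of the identity in \cite{WVG} to every level of sparsity, with a budget that is asymptotically optimal as $d$ grows. Two questions remain. For fixed $d\ge2$, our results show that $B(n,d)$ has order $\ln n$, but they do not give the exact constant, as \eqref{eq:N} does for $d=1$. Also, the values are fitted by an existence argument, and we have not studied the conditioning of the resulting factors.

\appendix

We begin with the interpolation of values on a pattern, which already settles the dense case. We then build the mask, prove the lower bound, and deduce Theorems~\ref{th:main} and~\ref{th:col}. Bidiagonal matrices come last. We use freely that $B(M\circ Y)\le B(M)+B(Y)$, and that $B$ does not increase when passing to a submatrix.

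\subsection{Prescribing values on a pattern}

\begin{lemma}\label{lem:zeros}
The inner product $\langle x_u,x_v\rangle$ in \eqref{eq:block} is zero if and only if exactly one of the two vertices, say $v$, is an anchor, and $t_v\in T_u$.
\end{lemma}

\begin{proof}
The vector of an anchor has positive entries. The vector of a non-anchor starts with $1$, and its coefficient of $z^k$ is zero or has the sign $(-1)^k$. Hence the inner product is at least $1$ for two vertices of the same kind. For a non-anchor $u$ and an anchor $v$, it equals $f_u(t_v)$.
\end{proof}

\begin{lemma}\label{lem:interp}
Let the pattern $G$ be the disjoint union of $Z_1,\dots,Z_p$, where $Z_i$ is $s_i$-anchored. For any real values prescribed on $G$, there are real matrices $Y_i$ of rank at most $s_i+1$ such that $Y_1\circ\dots\circ Y_p$ takes these values on $G$.
\end{lemma}

\begin{proof}
For each $i$, give the anchors of $Z_i$ distinct labels. For each non-anchor $u$, let $T^i_u$ be the set of labels of its neighbors in $Z_i$. By Lemma~\ref{lem:zeros}, the resulting vectors $x^i_v\in\R^{s_i+1}$ define a matrix whose zero set is exactly $Z_i$. Let $\theta_0$ be the collection of all these vectors. On arbitrary collections $\theta=(\xi^i_v)$ of vectors of the same sizes, consider the polynomial map
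\[
\Phi(\theta)=\Big(\prod_{i=1}^p\langle \xi^i_a,\xi^i_b\rangle\Big)_{(a,b)\in G}\in\R^G.
\]
Since the $Z_i$ cover $G$, we have $\Phi(\theta_0)=0$.

We claim that the differential of $\Phi$ at $\theta_0$ is onto. Fix an edge $uv\in Z_i$, where $v$ is the anchor and has label $t_v$. Let $y\in\R^{s_i+1}$ be the coefficient vector of $\prod_{t\in T^i_u\setminus\{t_v\}}(1-z/t)$. Move $x^i_u$ in the direction $y$, and keep all other vectors fixed. Only the coordinates $uw\in G$ can change, and their derivatives are
\[
\langle y,x^i_w\rangle\prod_{j\ne i}\langle x^j_u,x^j_w\rangle.
\]
If $uw\in Z_j$ with $j\ne i$, the product over $j$ vanishes. If $uw\in Z_i$ and $w\ne v$, then $\langle y,x^i_w\rangle=0$. If $w=v$, no factor vanishes, because the labels are distinct and $uv$ lies in no other $Z_j$. The image of the differential therefore contains every coordinate vector of $\R^G$, as claimed.

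By the submersion theorem, the image of $\Phi$ contains a neighborhood of $0$. This image is also closed under multiplication by scalars, since the row vectors of the first factor can be rescaled. Hence it is all of $\R^G$.
\end{proof}

We use two standard tools~\cite{AS}. Hoeffding's inequality states that a sum of at most $h$ independent $\{0,1\}$-variables exceeds its mean by more than $\tau>0$ with probability at most $e^{-2\tau^2/h}$. The local lemma concerns finitely many events of probability at most $P$, each mutually independent of all but at most $D$ of the others. It states that they can all be avoided if $eP(D+1)\le1$.

\begin{lemma}\label{lem:split}
Let $G$ have maximum degree at most $\Delta$, where $\Delta\ge2$. Any real values prescribed on $G$ are taken by a matrix $Y$ with
\[
B(Y)\le\Delta/2+\mathcal O\big(\Delta^{3/4}\sqrt{\ln\Delta}\big).
\]
\end{lemma}

\begin{proof}
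Join the vertices of odd degree to an auxiliary vertex, and follow an Euler tour in each component. This orients $G$ with all in-degrees and out-degrees at most $h=\lceil\Delta/2\rceil$. Put
\[
k=\lceil\Delta^{1/4}\rceil,\qquad s=\big\lceil h/k+2\sqrt{h\ln\Delta}\,\big\rceil,
\]
and assign the vertices independently and uniformly to $k$ classes.

Call a vertex bad if some class contains more than $s$ of its in-neighbors or more than $s$ of its out-neighbors. By Hoeffding's inequality, this has probability at most $2k\Delta^{-8}\le2\Delta^{-7}$. The event depends only on the classes of the neighbors, and a vertex shares a neighbor with at most $\Delta^2-1$ others. Since $2e\Delta^{-5}\le1$, the local lemma gives an assignment with no bad vertex.

For $i\in[k]$, let $Z_i$ consist of the edges entering class $i$ from another class. It is $s$-anchored, with class $i$ as the set of anchors. The remaining edges lie within classes and form a pattern of maximum degree at most $2s$. This pattern is $2s$-anchored, with the rows as anchors. Lemma~\ref{lem:interp} gives
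\[
B(Y)\le k(s+1)+2s+1=h+\mathcal O\big(\Delta^{3/4}\sqrt{\ln\Delta}\big).\qedhere
\]
\end{proof}

\subsection{Decomposition of dense matrices}\label{app:dense}

\begin{proof}[Proof of Theorem~\ref{th:dense}]
Let $s=r-1$ and $k=\lceil n/(2s)\rceil$. For the upper bounds, pad the matrix with zeros to size $2sk$. Divide the indices into $k$ groups of $2s$ consecutive integers. Consider a position $(a,b)$ with $a$ in group $i$ and $b$ in group $j$.
\begin{itemize}
\item If $i\ne j$, put it in $Z_i$ when $a+b$ is even, and in $Z_j$ otherwise.
\item If $i=j$, put it in $Z_{k+1}$ when $a+b$ is even, and in $Z_{k+2}$ otherwise.
\end{itemize}
For $Z_i$ with $i\le k$, take as anchors the rows and columns of group $i$. For $Z_{k+1}$ and $Z_{k+2}$, take all the rows. In each case, every edge has exactly one anchor and every non-anchor has degree $s$. Lemma~\ref{lem:interp} now gives $k+2$ factors of rank at most $r$. For $s=\lceil\sqrt{n/6}\,\rceil$, the budget is at most
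\[
(s+1)\Big(\frac n{2s}+3\Big)\le\frac n2+\sqrt{6n}+6.
\]

For the lower bounds, let $X=X_1\circ\dots\circ X_p$ have no zero entry, and let $r_i=\rank(X_i)$. For a matrix $Y$ without zeros, define
\[
\hat Y(a,b)=\frac{Y(a,b)\,Y(1,1)}{Y(a,1)\,Y(1,b)},\qquad 2\le a,b\le n.
\]
Then $\hat X=\hat X_1\circ\dots\circ\hat X_p$. Subtracting the all-one matrix from $\hat X_i$ gives a diagonal rescaling of the Schur complement of the entry $X_i(1,1)$, which has rank $r_i-1$. Hence $\hat X_i$ lies in a fixed manifold of dimension $(r_i-1)(2n-1-r_i)$.

If these dimensions sum to less than $(n-1)^2$, then $\hat X$ is confined to a null set, and by Fubini's theorem so is $X$. There are countably many tuples $(r_i)$. Thus, for almost every $X$, every decomposition satisfies
\begin{equation}\label{eq:dim}
(n-1)^2\le\sum_{i=1}^p(r_i-1)(2n-1-r_i).
\end{equation}
If all $r_i\le r$, each term is at most $(r-1)(2n-3)$. Then $2p(r-1)>n-1$, that is, $p\ge\lceil n/(2r-2)\rceil$.

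Finally, let $\sigma=\sqrt{2n-1}$. The $i$th term of \eqref{eq:dim} equals $r_i(\sigma-1)^2-(r_i-\sigma)^2$, and the left-hand side is $(\sigma^2-1)^2/4$. Hence $\sum_ir_i\ge(\sigma+1)^2/4=(n+\sigma)/2$.
\end{proof}

\subsection{Construction of the mask}

We now use the parameters \eqref{eq:param}. As $d\to\infty$, we have $d\alpha^2\to0$, and so $q(1-\alpha)^d=(1+o(1))s^4$. There is therefore an absolute constant $d_0$ such that, for all $d\ge d_0$,
\begin{equation}\label{eq:ineq}
\begin{gathered}
4\le s\le L,\qquad 0<s^3\alpha\le1,\\
q\alpha\le1/s,\qquad q(1-\alpha)^d\ge2s^3.
\end{gathered}
\end{equation}
To treat both sparsity models together, let $V$ be either the set of columns, in which case $\kappa=1$, or the set of all vertices, in which case $\kappa=2$.

\begin{lemma}\label{lem:mask}
Let $d_0\le d\le n$, and let $G$ be an $n$-by-$n$ pattern with degree at most $d$ at each vertex of $V$. There is a matrix $M$ with no zero on $G$, whose support has degree at most $d+L$ at each vertex of $V$, and such that
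\[
B(M)\le\frac{d\ln(n/d)}{\kappa\ln d}+\mathcal O(\eps\Lambda).
\]
\end{lemma}

\begin{proof}
Let $A$ be the output of Alg.~\ref{alg:mask}. No set $T_u$ contains the label of a neighbor of $u$, so $A$ has no zero on $G$ by Lemma~\ref{lem:zeros}. Below, a \emph{non-neighbor} of $u$ is a vertex on the opposite side that is not adjacent to $u$ in $G$. We proceed in four steps.

\emph{1) If $u\in V$, then $\Pr(T_u=\emptyset)\le1/s$.}
Let $\delta\le d$ be the degree of $u$. The mean of $|F_u|$ is $\mu=q(1-\alpha)^\delta\ge2s^3$. Two given labels both lie in $F_u$ with probability $(1-2\alpha)^\delta\le(1-\alpha)^{2\delta}$, so the variance of $|F_u|$ is at most $\mu$. Chebyshev's inequality gives $\Pr(|F_u|<s^3)\le4/\mu\le1/s$.

\emph{2) One or two prescribed zeros.}
For a non-neighbor $v$ of $u$, let $E(u,v)$ be the event that $t_u=0$ and $t_v\in T_u$. It implies that $A$ vanishes at $uv$. The set $T_u$ depends only on the values $t_w$ at the neighbors $w$ of $u$, and on its own random choice. Hence $t_u$, $t_v$ and $T_u$ are independent, and
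\[
\Pr E(u,v)=(1-q\alpha)\Pr(T_u\ne\emptyset)\,s\alpha.
\]
This is always at most $s\alpha$. If $u\in V$, it is at least $(s-2)\alpha$, by \eqref{eq:ineq} and Step~1.

For distinct non-neighbors $v,v'$ of $u$, the same independence gives
\[
\Pr\big(E(u,v)\cap E(u,v')\big)\le(s\alpha)^2\le\alpha/s.
\]
Conditionally on all the $t_w$ and on $T_v$, the probability that $t_u\in T_{v'}$ is at most $s/s^3$. Thus also
\[
\Pr\big(E(v,u)\cap E(v',u)\big)\le s\alpha\cdot s^{-2}=\alpha/s.
\]

\emph{3) A zero among $s$ positions.}
Let $u\in V$, and let $v_1,\dots,v_s$ be distinct non-neighbors of $u$. By Bonferroni's inequality, the union of the events $E(u,v_j)$ has probability at least
\[
s(s-2)\alpha-\binom s2\frac\alpha s\ \ge\ \rho:=s(s-3)\alpha.
\]
If $\kappa=2$, the $v_j$ belong to $V$, and the same bound holds for the union of the events $E(v_j,u)$. The two unions are disjoint, since $t_u=0$ in the first and $t_u\ne0$ in the second. Hence, in both models, $A$ vanishes at some $uv_j$ with probability at least $\kappa\rho$.

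\emph{4) The product.}
Let $M$ be the Hadamard product of
\[
p=\Big\lceil\frac{s\ln(en/L)+\ln(3n)}{\kappa\rho}\Big\rceil
\]
independent copies of $A$. For $u\in V$, let $D_u$ count the non-neighbors $v$ of $u$ such that $M$ is nonzero at $uv$. Step~3 gives $\mathbb E\binom{D_u}s\le\binom ns e^{-p\kappa\rho}$. By Markov's inequality,
\[
\Pr(D_u\ge L)\le\frac{\binom ns}{\binom Ls}e^{-p\kappa\rho}
\le\Big(\frac{en}L\Big)^se^{-p\kappa\rho}\le\frac1{3n}.
\]
Since $|V|\le2n$, some outcome has $D_u<L$ for all $u\in V$. Its budget is at most $(s+1)p$, which is at most
\[
s+1+\frac{s+1}{s-3}\cdot\frac{\ln(n/d)+\ln(es)+s^{-1}\ln(3n)}{\kappa\alpha}.
\]
Here $\frac{s+1}{(s-3)\alpha}=(1+\mathcal O(\eps))\,d/\ln d$. Since $n\ge d$, we also have $\ln(es)+s^{-1}\ln(3n)=\mathcal O(\eps\ln n)$ and $s+1=\mathcal O(\eps\Lambda)$. The bound on $B(M)$ follows.
\end{proof}

\subsection{Minimum budget for a given sparsity}\label{app:lower}

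\begin{lemma}\label{lem:lower}
Let $K,d\ge1$ and $n\ge Kd$ be integers. There is a real $n$-by-$n$ matrix $X$, with at most $d$ nonzeros per column and at most $Kd$ per row, such that
\[
B(X)\ge\frac K{K+1}\cdot\frac{d\ln\big(n/(6K)\big)}{\ln\big((K+2)d\big)}.
\]
\end{lemma}

\begin{proof}
Let $\ell=\lfloor n/(Kd)\rfloor$ and $m=d\ell$, so that $n/(2K)\le m\le n/K$. Consider the $m$-by-$Km$ patterns formed by a $d$-by-$Kd$ array of $\ell$-by-$\ell$ permutation matrices. Each has $d$ positions per column, $Kd$ per row, and $\nu=Kmd$ in total. There are $(\ell!)^{Kd^2}\ge(\ell/e)^\nu$ such patterns.

For each such pattern $S$, choose a real matrix $X_S$ with support $S$ whose nonzero entries are algebraically independent over $\Q$. Let $R=\max_SB(X_S)$. Since $X_S$ can be padded with zeros to size $n$-by-$n$, it suffices to bound $R$ from below.

Adding zero columns to $W_1$ and zero rows to $H_1$ if necessary, we give each $X_S$ a decomposition with budget exactly $R$. There are fewer than $2^R$ tuples of positive integers with sum $R$. Hence a family $\mathcal S$ of at least $2^{-R}(\ell/e)^\nu$ patterns shares the same tuple $(r_1,\dots,r_p)$. Regard the $(K+1)mR$ entries of the $W_i$ and $H_i$ as variables $\theta$. For $S\in\mathcal S$, let $\theta_S$ be the point that decomposes $X_S$, and define
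\begin{equation}\label{eq:g}
g_S(\theta)=\prod_{(a,b)\in S}\ \prod_{i=1}^p(W_iH_i)(a,b).
\end{equation}
This polynomial has integer coefficients and degree at most $Kd$ in each variable. All patterns have the same size, so none contains another. Therefore
\begin{equation}\label{eq:diag}
g_{S'}(\theta_S)\ne0\iff S'=S.
\end{equation}

The field $\Q(\theta_S)$ contains the entries of $X_S$, so its transcendence degree is at least $\nu$. Hence there is a set $J_S$ of $\nu$ variables whose values at $\theta_S$ are algebraically independent over $\Q$. Multiply $g_S$ by each of the $d^\nu$ monomials in the variables $J_S$ with all exponents less than $d$.

We claim that the resulting $|\mathcal S|\,d^\nu$ polynomials are linearly independent over $\Q$. A linear relation has the form $\sum_Sg_SQ_S=0$, where $Q_S$ is a rational polynomial in the variables $J_S$. Evaluating it at $\theta_S$ and using \eqref{eq:diag} gives $Q_S(\theta_S)=0$. Then $Q_S=0$ by the choice of $J_S$, which proves the claim.

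These polynomials have degree less than $(K+1)d$ in each variable. Comparing dimensions,
\[
2^{-R}(\ell/e)^\nu d^\nu\le\big((K+1)d\big)^{(K+1)mR}.
\]
Since $d\ell=m$ and $2\le\big(\frac{K+2}{K+1}\big)^{K+1}$, we obtain
\[
(m/e)^{Kmd}\le\big((K+2)d\big)^{(K+1)mR}.
\]
It remains to take logarithms and use $m/e\ge n/(6K)$.
\end{proof}

The main theorems now follow from Lemmas~\ref{lem:interp}--\ref{lem:lower}.

\begin{proof}[Proof of Theorems~\ref{th:main} and~\ref{th:col}]
\emph{Upper bounds.} Suppose first that $d\ge d_0$. Apply Lemma~\ref{lem:mask} to the support of $X$, and let $G'$ be the support of the mask $M$. If $Y(a,b)=X(a,b)/M(a,b)$ on $G'$, then $X=M\circ Y$, since both sides vanish outside $G'$.

For $\kappa=2$, Lemma~\ref{lem:split} with $\Delta=d+L$ gives such a $Y$ with $B(Y)\le d/2+\mathcal O(\eps d)$. For $\kappa=1$, the pattern $G'$ is $(d+L)$-anchored with the rows as anchors, so Lemma~\ref{lem:interp} gives $B(Y)\le d+L+1=d+\mathcal O(\eps d)$. As $d\le\Lambda$, in both cases
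\[
B(X)\le\frac{d\ln(n/d)}{\kappa\ln d}+\frac d\kappa+\mathcal O(\eps\Lambda)
=\frac\Lambda\kappa+\mathcal O(\eps\Lambda).
\]
If $3\le d<d_0$, pad $X$ to size $\max(n,d_0)$ and apply the case $d=d_0$. This gives $B(X)=\mathcal O(\ln n)=\mathcal O(\eps\Lambda)$.

\emph{Lower bounds.} Lemma~\ref{lem:lower} with $K=1$ is the explicit bound in Theorem~\ref{th:main}. Since $n\ge d$, it is at least $(\frac12-\mathcal O(1/\ln d))\Lambda$ for $d\ge3$. For Theorem~\ref{th:col}, take $K=\lfloor\ln d\rfloor$, which is allowed because $n\ge d\ln d$. The bound is then at least $(1-\mathcal O(\eps))\Lambda$.

\emph{The error term.} Return to the proof of Lemma~\ref{lem:lower} with $K=1$ and $d$ large. By \eqref{eq:diag}, the polynomials \eqref{eq:g} are linearly independent. They are homogeneous of degree $d$ in each row of each $W_i$ and in each column of each $H_i$. Put $x=(\ln d)/(2d)$. We have
\[
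\sum_{j\ge0}\binom{d+j}jx^j=(1-x)^{-d-1}=(1+o(1))\sqrt d\le\frac1x.
\]
So the number $\binom{d+r-1}{r-1}$ of monomials of degree $d$ in $r$ variables is at most $x^{-r}$. Comparing dimensions gives $2^{-R}(\ell/e)^{md}\le x^{-2mR}$. Since $2^R\le(3/2)^{2mR}$ and $\ell/e\ge n/(6d)$, it follows that
\[
B(n,d)\ge R\ge\frac{d\ln\big(n/(6d)\big)}{2\ln(3d/\ln d)}.
\]
If $\ln n\ge(\ln d)^2$, the right-hand side is at least $\frac12\big(1+\eps-\mathcal O(1/\ln d)\big)\Lambda$. This exceeds $(\frac12+\frac\eps4)\Lambda$ for large $d$.
\end{proof}

\subsection{Decomposition of bidiagonal matrices}\label{app:bidiag}

\begin{proof}[Proof of Proposition~\ref{prop:bidiag}]
We may assume that $n\ge2$. Take $r_1,\dots,r_p\in\{2,3\}$ with sum $R$ and product $N(R)$. List $[r_1]\times\dots\times[r_p]$ as $w_1,w_2,\dots$ so that consecutive words differ in exactly one coordinate. The reflected Gray code does this: as the last coordinate increases, run through the list for the other coordinates alternately forwards and backwards. For $c\in[n]$, let row $c$ of $W_i$ be the unit vector $\mathbf e_{w_c(i)}^\top$.

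Column $b$ of $X$ is supported on two consecutive rows $a$ and $a+1$. Let $j$ be the coordinate in which $w_a$ and $w_{a+1}$ differ. Set $H_i(:,b)=\mathbf e_{w_a(i)}$ for $i\ne j$, and
\[
H_j(:,b)=X(a,b)\,\mathbf e_{w_a(j)}+X(a+1,b)\,\mathbf e_{w_{a+1}(j)}.
\]
The product $\prod_i(W_iH_i)(c,b)$ vanishes unless $w_c\in\{w_a,w_{a+1}\}$, and in these two cases it equals $X(c,b)$.
\end{proof}

\end{document}
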